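\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Attenuation Margin for Closed-Loop $H_2/H_\infty$ Control of Mean-Field Stochastic Systems with Affine Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether affine terms can destroy the closed-loop Nash equilibrium of a finite-horizon mean-field stochastic $H_2/H_\infty$ problem whose coupled Riccati equations are solvable. We consider continuous coefficients, affine feedback strategies and a positive initial time. An equilibrium exists for all affine terms if and only if the Riccati equations have a solution along which two matrices, coupling the gains of the two players, are invertible. The equilibrium is then unique. Otherwise, for each affine drift term, it exists only for a meagre set of affine diffusion terms. Invertibility is automatic if the closed-loop $H_\infty$ norm is at most $2\sqrt{\sqrt5-2}\,\gamma\approx0.9717\gamma$, where $\gamma$ is the prescribed attenuation level. This constant is best possible. For every larger constant we construct an open set of time-invariant two-state systems that meet the larger bound and have a continuum of closed-loop equilibria for all smooth deterministic affine terms. A suitable arbitrarily small H\"older continuous diffusion term destroys all of these equilibria, while the open-loop equilibrium continues to exist and to be unique.
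\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ control seeks a feedback that keeps the effect of disturbances below a prescribed level $\gamma$ and, at the same time, makes the output energy small. In the Nash game approach, one player selects a worst-case disturbance and the other selects the control. Limebeer, Anderson and Hendel \cite{LAH} introduced this approach for deterministic systems and reduced the design to cross-coupled Riccati equations. It was extended to state-dependent noise in \cite{CZ}, to $(x,u,v)$-dependent noise in \cite{ZZC}, and to mean-field systems in \cite{WMSS}.

In \cite{FMTM}, Fang, Moon, Tang and Meng added affine terms $b(\cdot)$ and $\sigma(\cdot)$ to the drift and diffusion of the mean-field system. Their closed-loop result \cite[Theorem 4.7]{FMTM} has two hypotheses. The first is the solvability of four coupled differential Riccati equations (CDREs), which produce the feedback gains. The second is the solvability of a system of backward stochastic differential equations (BSDEs) and ordinary differential equations, which produce the feedback offsets. They also state that, with affine terms, open-loop solvability need not imply closed-loop solvability. However, they give no example, and the CDREs do not involve $b$ or $\sigma$. It is therefore natural to ask whether the affine terms themselves can ever be the obstruction.

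Several earlier results bear on this question. In \cite{SY19}, Sun and Yong characterized the closed-loop equilibria of linear-quadratic games without mean-field terms, and gave games that have only open-loop or only closed-loop equilibria. In \cite{SY14}, they showed that a generalized Riccati equation can have several solutions, although the extra solution in their example does not give an admissible feedback. When both inputs enter the diffusion, the gains of the two players are linked by a linear algebraic system. Such systems are familiar from discrete-time games \cite{BO} and also occur in policy iteration \cite{HGTVH}. In \cite{SZMT}, Shen, Zhang, Meng and Tang inverted this system near the terminal time and obtained local existence and uniqueness for the $H_2/H_\infty$ Riccati equations in Hilbert space. To our knowledge, it has not been determined how much attenuation forces invertibility on the whole horizon, or what becomes of the $H_2/H_\infty$ equilibria when invertibility fails.

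For continuous coefficients, affine strategies and a positive initial time, we obtain the following results.
\begin{itemize}
\item \textbf{An exact criterion for solvability with affine terms:} An equilibrium exists for all $(b,\sigma)$ exactly when the CDREs have a solution whose two gain-coupling matrices are everywhere invertible, and it is then unique. Otherwise, for each $b$, there is no equilibrium for a residual set of $\sigma$ (Theorem \ref{thm:alt}).
\item \textbf{A universal attenuation margin:} If the controller given by a solution of the CDREs has closed-loop norm at most $2\sqrt{\sqrt5-2}\,\gamma$, then this criterion holds, whatever the dimensions and the horizon (Theorem \ref{thm:margin}).
\item \textbf{Robust failure beyond the margin:} No larger constant works. On an open set of time-invariant systems, the CDREs have a continuum of solutions, all with continuous gains and strict attenuation. Each gives an equilibrium of the homogeneous problem, yet an arbitrarily small deterministic $\sigma$ can leave no closed-loop equilibrium at all. These systems have a unique open-loop equilibrium for all data (Theorem \ref{thm:sharp}).
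\end{itemize}

Section 2 fixes the notation and states the problem. Section 3 characterizes equilibria and proves a refined bounded real inequality. Section 4 contains the main theorems, and Section 5 concludes.

\section{Preliminaries}

\subsection{Basic Notations}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_s\}_{s\ge0}$. We use the following notation.
\begin{itemize}
\item $\LF(I)$: the Hilbert space of progressively measurable processes on an interval $I$, of the appropriate dimension, with $\|x\|^2=\E\int_I|x(s)|^2ds<\infty$. We omit $I$ when $I=[t,T]$.
\item $x^\circ=x-\E x$: the centered part of a random vector $x$.
\item $\wt H=H+\bar H$, whenever $H$ and $\bar H$ are given matrices.
\item $\mathbf Hx=Hx^\circ+\wt H\E x$: the operator on $L^2(\Omega)$ associated with the pair $(H,\wt H)$. Its adjoint is $\mathbf H^*y=H^\top y^\circ+\wt H^\top\E y$.
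\item $e_1,e_2,\dots$: the standard basis vectors.
\item $\phi=(\sqrt5-1)/2$ and $\delta_*=2\sqrt{\sqrt5-2}$. Thus $\phi^2=1-\phi$ and $\delta_*^2=4\phi^3=1-\phi^6$.
\end{itemize}

A linear mean-field BSDE on $[s,T]$ with bounded coefficients, zero terminal value and free term $f\in\LF([s,T])$ has a unique adapted solution $(\eta,\zeta)$; see \cite{BLP}. It\^o's formula and Gronwall's inequality give
\begin{equation}\label{eq:est}
\sup_{s\le r\le T}\E|\eta(r)|^2+\E\int_s^T|\zeta(r)|^2dr\le C\Big(\int_s^T\big(\E|f(r)|^2\big)^{1/2}dr\Big)^2 .
\end{equation}

\subsection{Problem Statement}

As in \cite{FMTM}, consider on $[t,T]$ the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
dX={}&\{A_1X+\bar A_1\E X+B_1u+\bar B_1\E u+C_1v+\bar C_1\E v+b\}\,ds\\
&+\{A_2X+\bar A_2\E X+B_2u+\bar B_2\E u+C_2v+\bar C_2\E v+\sigma\}\,dW,\\
z={}&(QX,u),\qquad X(t)=\xi .
\end{aligned}\right.
\end{equation}
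Here $X\in\R^n$ is the state, $u\in\R^{n_u}$ the control and $v\in\R^{n_v}$ the disturbance. The processes $u,v,b,\sigma$ belong to $\LF$, and $\xi$ is square-integrable and $\mathcal F_t$-measurable. The isometry that multiplies $u$ in the output of \cite{FMTM} does not affect $|z|$ and is omitted. The following assumption is in force throughout.

\begin{ass}\label{ass}
The matrix coefficients are deterministic and continuous on $[t,T]$, and $0<t<T$.
\end{ass}

The condition $t>0$ allows random initial states. We use it only through the $\mathcal F_t$-measurable variable $\chi=\operatorname{sign}W(t)$, which has mean zero and modulus one.

For $\gamma>0$, player 1 chooses $v$ and player 2 chooses $u$ to minimize, respectively,
\[
J_1=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2=\|z\|^2 .
\]
A \emph{strategy pair} $(K,\wt K,k)$ consists of continuous deterministic gains and an offset in $\LF$:
\begin{equation}\label{eq:fb}
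\binom uv=KX^\circ+\wt K\E X+k,\qquad
K=\binom UV,\quad \wt K=\binom{\wt U}{\wt V},\quad k=\binom{U_0}{V_0}.
\end{equation}
Let $L_U$ be the operator $v\mapsto z$ obtained from $u=UX^\circ+\wt U\E X$ and $\xi=b=\sigma=0$. We write $L$ for this operator when $U=\wt U=0$.

\begin{defn}[{\cite[Problem 2.3 and Definition 4.1]{FMTM}}]
A strategy pair is a \emph{closed-loop equilibrium} if, for every $\xi$, neither player can lower its cost by switching to another input in $\LF$ while the opponent keeps its feedback law in \eqref{eq:fb}. An \emph{open-loop equilibrium} at $\xi$ is a Nash equilibrium of $(J_1,J_2)$ in the processes $(u,v)$.
\end{defn}

\begin{pro}
Decide when a closed-loop equilibrium exists for every pair of affine terms $(b,\sigma)$. In particular, decide whether it suffices that the homogeneous problem has a closed-loop equilibrium with $\|L_U\|<\gamma$.
\end{pro}

Rescaling $v$ reduces the problem to $\gamma=1$. We use this normalization in some proofs.

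\section{Coupled Riccati Equations and a Refined Bounded Real Inequality}

We first write the equations for the gains and offsets in a common form. For $j=1,2$, put
\[
D_j=(B_j\ \ C_j),\quad \wt D_j=(\wt B_j\ \ \wt C_j),\quad F_j=A_j+D_jK,\quad \wt F_j=\wt A_j+\wt D_j\wt K .
\]
Set $Q_2=-Q_1=Q^\top Q$ and, with blocks ordered as $(u,v)$,
\[
R_1=\diag(-I,\gamma^2I),\quad R_2=E_2=\diag(I,0),\quad E_1=\diag(0,I),\quad R=\diag(I,\gamma^2I).
\]
Thus $E_i$ projects onto the input of player $i$, and $R=E_1R_1+E_2R_2$. The CDREs consist of
\begin{equation}\label{eq:lyap}
\left\{\begin{aligned}
&\dot P_i+P_iF_1+F_1^\top P_i+F_2^\top P_iF_2+Q_i+K^\top R_iK=0,&&P_i(T)=0,\\
&\dot\Pi_i+\Pi_i\wt F_1+\wt F_1^\top\Pi_i+\wt F_2^\top P_i\wt F_2+Q_i+\wt K^\top R_i\wt K=0,&&\Pi_i(T)=0,
\end{aligned}\right.
\end{equation}
for $i=1,2$, together with the gain equations
\begin{equation}\label{eq:gain}
MK+\sum_iE_i(D_1^\top P_i+D_2^\top P_iA_2)=0,\qquad
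\wt M\wt K+\sum_iE_i(\wt D_1^\top\Pi_i+\wt D_2^\top P_i\wt A_2)=0 .
\end{equation}
The \emph{gain-coupling matrices} are
\[
M=\begin{pmatrix}I+B_2^\top P_2B_2&B_2^\top P_2C_2\\ C_2^\top P_1B_2&\Lambda\end{pmatrix},\qquad
\wt M=\begin{pmatrix}I+\wt B_2^\top P_2\wt B_2&\wt B_2^\top P_2\wt C_2\\ \wt C_2^\top P_1\wt B_2&\wt\Lambda\end{pmatrix},
\]
where $\Lambda=\gamma^2I+C_2^\top P_1C_2$ and $\wt\Lambda=\gamma^2I+\wt C_2^\top P_1\wt C_2$.

\begin{defn}
A \emph{Riccati solution} is a solution of \eqref{eq:lyap}--\eqref{eq:gain} on $[t,T]$ with continuous gains and $\Lambda,\wt\Lambda\ge0$. It is \emph{nondegenerate} if $M(s)$ and $\wt M(s)$ are invertible for all $s\in[t,T]$.
\end{defn}

When $\Lambda,\wt\Lambda>0$, eliminating each player's own gains from its equations gives the four CDREs of \cite{FMTM}. Their positivity conditions concern only the diagonal blocks of $M$ and $\wt M$.

For the offsets, let $\mathbf P_ix=P_ix^\circ+\Pi_i\E x$, $g_1=\mathbf D_1k+b$ and $g_2=\mathbf D_2k+\sigma$. Consider
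\begin{gather}
-d\eta_i=\{\mathbf F_1^*\eta_i+\mathbf F_2^*(\zeta_i+P_ig_2)+\mathbf P_ig_1+\mathbf K^*R_ik\}\,ds-\zeta_i\,dW,\qquad\eta_i(T)=0,\label{eq:bsde}\\
\mathbf Mk+\sum_iE_i\{\mathbf D_1^*\eta_i+\mathbf D_2^*(\zeta_i+P_i\sigma)\}=0 .\label{eq:off}
\end{gather}

The next lemma is the mean-field counterpart of \cite[Theorem 5.2]{SY19}. We include a proof because we need necessity, and because the offset equations displayed in \cite{FMTM} omit the contribution of $U_0$ to the running cost of $J_1$.

\begin{lem}\label{lem:char}
Let Assumption \ref{ass} hold. A strategy pair is a closed-loop equilibrium if and only if its gains come from a Riccati solution and its offset satisfies \eqref{eq:bsde}--\eqref{eq:off}.
\end{lem}

\begin{proof}
Given a strategy pair, define $P_i,\Pi_i,\eta_i,\zeta_i$ by the linear equations \eqref{eq:lyap} and \eqref{eq:bsde}, and let $X$ be the closed-loop state. The processes $p_i=\mathbf P_iX+\eta_i$ and $q_i=P_i(\mathbf F_2X+g_2)+\zeta_i$ satisfy
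\[
-dp_i=\{\mathbf F_1^*p_i+\mathbf F_2^*q_i+Q_iX+\mathbf K^*R_i(\mathbf KX+k)\}\,ds-q_i\,dW,\qquad p_i(T)=0 .
\]
The deviations of player $i$ correspond exactly to replacing $k$ by $k+h$ with $h=E_ih\in\LF$. Let $X^h$ be the resulting increment of the state, and put
\[
\mathbf N_i=R_i\mathbf K+\mathbf D_1^*\mathbf P_i+\mathbf D_2^*P_i\mathbf F_2,\qquad
n_i=R_ik+\mathbf D_1^*\eta_i+\mathbf D_2^*(\zeta_i+P_ig_2).
\]
It\^o's formula for $\E\ip{p_i}{X^h}$ and $\E\ip{\mathbf P_iX^h}{X^h}$ shows that the increment of $J_i$ is
\begin{equation}\label{eq:incr}
\E\int_t^T\big\{2\ip{\mathbf N_iX+n_i}{h}+2\ip{\mathbf N_iX^h}{h}+\ip{(R_i+\mathbf D_2^*P_i\mathbf D_2)h}{h}\big\}\,ds .
\end{equation}
Equations \eqref{eq:gain} and \eqref{eq:off} say that $E_i\mathbf N_i=0$ and $E_in_i=0$ for $i=1,2$. Since \eqref{eq:lyap} gives $P_2\ge0$, sufficiency follows.

Conversely, at an equilibrium the part of \eqref{eq:incr} that is linear in $h$ vanishes, so $E_i(\mathbf N_iX+n_i)=0$ for every $\xi$. Subtracting the case $\xi=0$ gives $E_i\mathbf N_iX^0=0$ for every solution $X^0$ of the homogeneous closed-loop equation. For deterministic $\xi$, take expectations and use the invertibility of the fundamental matrix of $\wt F_1$. This yields the second equation in \eqref{eq:gain}. For $\xi=\chi x$, we have $X^0=\chi\Phi x$, where $\Phi$ is the invertible fundamental matrix of $d\Phi=F_1\Phi\,ds+F_2\Phi\,dW$. This yields the first equation. Hence also $E_in_i=0$. Finally, testing \eqref{eq:incr} with deterministic $h$ and with $\chi$ times a deterministic $h$ gives $\wt\Lambda\ge0$ and $\Lambda\ge0$.
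\end{proof}

The usual bounded real lemma controls $C_2^\top P_1C_2$. To control the off-diagonal blocks of $M$, we need an inequality involving both $P_1$ and $P_2$.

\begin{lem}\label{lem:brl}
Let Assumption \ref{ass} hold, and let a Riccati solution satisfy $\|L_U\|\le\delta_*\gamma$. Then, for $s\in[t,T]$, $x\in\R^n$ and $C\in\{C_2(s),\wt C_2(s)\}$,
\begin{equation}\label{eq:brl}
\gamma^2I+C^\top P_1C\ge\phi^6\gamma^2I,\qquad
|C^\top(\phi P_2-P_1)x|^2\le4\phi\gamma^2\ip{P_2x}{x}.
\end{equation}
\end{lem}

\begin{proof}
Take $\gamma=1$. By continuity we may assume $t<s<T$. We work in the Hilbert spaces of square-integrable processes on $[s,T]$ adapted to $W(\cdot)-W(s)$. For such an input $v$, solve
\[
dY=\{(A_1+B_1U)Y+C_1v\}\,dr+\{(A_2+B_2U)Y+C_2v\}\,dW,\qquad Y(s)=x,
\]
and write $(QY,UY)=Zx+Gv$, where $Z$ and $G$ are bounded linear operators. Fix a unit vector $a\in\R^{n_v}$ and put $f=ZCa$. We claim that
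\begin{equation}\label{eq:row}
ff^*+GG^*\le\delta_*^2I .
\end{equation}

Let $\kappa=\chi$ if $C=C_2(s)$, and let $\kappa=1$ otherwise. In the system defining $L_U$, apply the disturbance that is zero before $s-h$ and equals $\kappa h^{-1/2}a$ on $[s-h,s)$. The drift and the state-dependent part of the diffusion contribute $O(\sqrt h)$ to $X(s)$ in $L^2(\Omega)$. Therefore
\[
X(s)=\psi_hCa+o(1),\qquad\psi_h=\kappa h^{-1/2}\big(W(s)-W(s-h)\big).
\]
The variable $\psi_h$ has mean zero and variance one, and is independent of the increments of $W$ after $s$. Continue on $[s,T]$ with the disturbance $\psi_hv$. The trajectory starting from $\psi_hCa$ then has mean zero and output $\psi_h(f+Gv)$. Letting $h\to0$, we obtain
\[
\|f+Gv\|^2\le\delta_*^2(1+\|v\|^2).
\]
Thus the operator $(\lambda,v)\mapsto\lambda f+Gv$ has norm at most $\delta_*$, which is \eqref{eq:row}. For $S=I-GG^*$, it follows that
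\begin{equation}\label{eq:S}
\phi^6I\le S\le I,\qquad ff^*\le S-\phi^6I .
\end{equation}

By \eqref{eq:lyap}--\eqref{eq:gain} and completion of squares,
\begin{equation}\label{eq:sq}
\|v\|^2-\|Zx+Gv\|^2=\ip{P_1(s)x}{x}+\E\int_s^T\ip{\Lambda(v-VY)}{v-VY}\,dr .
\end{equation}
Hence the feedback $v=VY$ minimizes the left side. Its output $z_x$ satisfies the stationarity condition $v=G^*z_x$, so $z_x=S^{-1}Zx$. The minimum is $-\ip{Sz_x}{z_x}$, while \eqref{eq:lyap} gives $\ip{P_2(s)x}{x}=\|z_x\|^2$. Consequently,
\[
-P_1(s)=Z^*S^{-1}Z,\qquad P_2(s)=Z^*S^{-2}Z .
\]
By \eqref{eq:S}, $S^{-1/2}ff^*S^{-1/2}\le(1-\phi^6)I$. Thus $-\ip{P_1Ca}{Ca}\le1-\phi^6$, which is the first assertion. Moreover,
\[
\ip{Ca}{(\phi P_2-P_1)x}^2=\ip{f}{(I+\phi S^{-1})z_x}^2\le\ip{(S-\phi^6I)(I+\phi S^{-1})^2z_x}{z_x}.
\]
Using $\phi^2=1-\phi$, one checks the polynomial identity
\[
(y-\phi^6)(y+\phi)^2-4\phi y^2=(y-\phi^4)^2(y-1).
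\]
Its right side is nonpositive on the spectrum of $S$. Hence $(S-\phi^6I)(I+\phi S^{-1})^2\le4\phi I$, and the second assertion follows.
\end{proof}

\section{Closed-Loop $H_2/H_\infty$ Equilibria with Affine Terms}

We first determine when the problem is solvable for all affine terms and derive the attenuation margin. We then show what can happen beyond this margin.

\subsection{Solvability for All Affine Terms}

\begin{thm}\label{thm:alt}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If a nondegenerate Riccati solution exists, then it is the only Riccati solution, and for every $(b,\sigma)$ there is exactly one closed-loop equilibrium.
\item[(ii)] Otherwise, for every $b\in\LF$, the set of $\sigma$ for which a closed-loop equilibrium exists is meagre in $\LF$.
\end{itemize}
\end{thm}

\begin{proof}
Where $M$ and $\wt M$ are invertible, \eqref{eq:lyap}--\eqref{eq:gain} is a locally Lipschitz differential equation for $(P_1,P_2,\Pi_1,\Pi_2)$. Hence, if both matrices are invertible on $(s_0,T]$ for one Riccati solution, then all Riccati solutions agree on $[s_0,T]$. On any interval $[s_1,T]$ on which both are invertible, we can also solve \eqref{eq:off} for $k$ and substitute into \eqref{eq:bsde}. The result is a linear mean-field BSDE with bounded coefficients, so the offset equations have a unique solution there. With Lemma \ref{lem:char}, this proves (i).

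For (ii), we may assume that a Riccati solution exists, since otherwise the set is empty. Let $s_0$ be the largest time at which $M$ or $\wt M$ is singular. Since $M(T)=\wt M(T)=R$, we have $s_0<T$. On $I=[s_0,T]$, equation \eqref{eq:bsde} defines $(\eta_i,\zeta_i)$ as a bounded linear function of $(k,b,\sigma)$. Thus \eqref{eq:off} on $I$ takes the form
\[
\mathcal Ak+\mathcal Bb+\mathcal S\sigma=0 ,
\]
with bounded operators that are the same for all Riccati solutions. The operator $\mathcal A$ is injective on $\LF(I)$, by uniqueness on each $[s_1,T]$ with $s_1>s_0$.

Consider the Banach space
\[
\mathcal G=\{(k,\sigma)\in\LF(I)\times\LF:\ \mathcal Ak+\mathcal S\sigma=0\},
\]
and let $\Gamma$ be its image under the injective map $(k,\sigma)\mapsto\sigma$. For fixed $b$, the set in (ii) is contained in a translate of $\Gamma$. If $\Gamma$ is not meagre, the open mapping theorem gives a constant $C$ such that
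\begin{equation}\label{eq:bound}
\|k\|\le C\|\sigma\|\qquad\text{for all }(k,\sigma)\in\mathcal G .
\end{equation}

To contradict \eqref{eq:bound}, restrict attention to $b=0$ and to $k,\sigma$ supported in $I_h=[s_0,s_0+h]$. Then $(\eta_i,\zeta_i)$ vanishes after $s_0+h$, so $\mathcal A$ and $\mathcal S$ preserve the support condition. By \eqref{eq:est}, the norm of $(\eta_i,\zeta_i)$ on $I$ is $O(\sqrt h)(\|k\|+\|\sigma\|)$. Hence, in operator norm on $\LF(I_h)$,
\[
\mathcal A=\mathbf M+O(\sqrt h),\qquad
\mathcal S=\sum_iE_i\mathbf D_2^*P_i+O(\sqrt h),\qquad
\mathcal T:=\mathcal A-\mathcal S\mathbf D_2=R+O(\sqrt h).
\]
In particular, $\mathcal T$ has a uniformly bounded inverse on $\LF(I_h)$ for small $h$.

If $\wt M(s_0)r=0$ for a unit vector $r$, let $k_h=h^{-1/2}1_{I_h}r$. Otherwise choose a unit vector $r\in\ker M(s_0)$ and let $k_h=h^{-1/2}1_{I_h}\chi r$. In both cases $\|k_h\|=1$ and $\mathcal Ak_h\to0$. Put $y_h=\mathcal T^{-1}\mathcal Ak_h$, so that $y_h\to0$. Then
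\[
\mathcal A(k_h-y_h)+\mathcal S\mathbf D_2y_h=0,\qquad\|k_h-y_h\|\to1,\qquad\|\mathbf D_2y_h\|\to0 .
\]
This contradicts \eqref{eq:bound}.
\end{proof}

\begin{thm}\label{thm:margin}
Let Assumption \ref{ass} hold, and suppose that a Riccati solution satisfies
\[
\|L_U\|\le2\sqrt{\sqrt5-2}\;\gamma .
\]
Then it is nondegenerate. Consequently, for every $(b,\sigma)$ there is exactly one closed-loop equilibrium, and its gains are those of this solution.
\end{thm}

\begin{proof}
Let $r=(r_u,r_v)$ and $x=B_2r_u+C_2r_v$. By the second inequality in \eqref{eq:brl},
\begin{align*}
\ip{\diag(\phi I,I)Mr}{r}
&=\phi|r_u|^2+\gamma^2|r_v|^2+\phi\ip{P_2x}{x}-\ip{r_v}{C_2^\top(\phi P_2-P_1)x}\\
&\ge\phi|r_u|^2+\Big(\gamma|r_v|-\sqrt{\phi\ip{P_2x}{x}}\Big)^2 .
\end{align*}
Thus $Mr=0$ implies $r_u=0$, and then $\Lambda r_v=0$. The first inequality in \eqref{eq:brl} gives $r_v=0$. The same argument applies to $\wt M$, and Theorem \ref{thm:alt}(i) completes the proof.
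\end{proof}

\begin{rmk}\label{rmk:scalar}
The weighted positivity used here is Rosen's diagonal condition \cite{Rosen}, applied to the instantaneous game. If $n=1$ and $\Lambda,\wt\Lambda>0$, no margin is needed. Indeed, $P_1\le0$ by \eqref{eq:sq} with $v=0$, so the Schur complement
\[
\Lambda-P_1P_2\,C_2^\top B_2(I+B_2^\top P_2B_2)^{-1}B_2^\top C_2
\]
is positive definite, and likewise for $\wt M$. The state dimension in Theorem \ref{thm:sharp} is therefore minimal.
\end{rmk}

\subsection{Nonuniqueness and Nonexistence beyond the Margin}

The matrix $\wt M$ depends on $(P_1,P_2)$ but not on $(\Pi_1,\Pi_2)$. A simple zero of its determinant is therefore a fixed singularity of the equations for the mean. We will show that solutions can pass through such a point and branch there. The mechanism is the classical one of a node of Briot--Bouquet type; see, for example, \cite{Hille}. We need the following version, whose hypotheses are easy to check under perturbation. Below, $\mathbb B(x,r)$ denotes a closed Euclidean ball.

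\begin{lem}\label{lem:node}
Let $f,g$ be continuous in $(\theta,p,\omega)$ for $|\theta|\le\theta_1$ and locally Lipschitz in $(p,\omega)$. Suppose that, for some $a,r,\kappa>0$, all $p\in\mathbb B(p_0,4a)$ and all $\omega,\omega_1\in\mathbb B(\omega_0,r)$,
\begin{gather*}
\theta_1|g(\theta,p,\omega)|<a,\qquad|f(\theta,p,\omega_0)|<\kappa r,\\
\ip{f(\theta,p,\omega)-f(\theta,p,\omega_1)}{\omega-\omega_1}\ge\kappa|\omega-\omega_1|^2 .
\end{gather*}
Let $-\theta_1\le\theta_-<0<\theta_+\le\theta_1$, $p_-\in\mathbb B(p_0,a)$ and $\omega_\pm\in\mathbb B(\omega_0,r)$. Then there is a continuous function $(p,\omega):[\theta_-,\theta_+]\to\mathbb B(p_0,4a)\times\mathbb B(\omega_0,r)$ such that
\[
p'=g,\quad\theta\omega'=f\quad(\theta\ne0),\qquad p(\theta_-)=p_-,\qquad\omega(\theta_\pm)=\omega_\pm .
\]
\end{lem}

\begin{proof}
Start at a nonzero $\theta$ from a point of $\mathbb B(p_0,3a)\times\mathbb B(\omega_0,r)$, and solve towards $\theta=0$. In the time $\lambda=-\log|\theta|$, we have $d\omega/d\lambda=-f$. Since $\ip{f}{\omega-\omega_0}>0$ when $|\omega-\omega_0|=r$, the variable $\omega$ stays in its ball. The variable $p$ moves by less than $a$ and has a limit $p_*$. The field $f(0,p_*,\cdot)$ points outwards on the sphere and is strictly monotone, so it has exactly one zero $\omega_*$ in the ball. We have
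\[
\frac12\frac{d}{d\lambda}|\omega-\omega_*|^2\le-\kappa|\omega-\omega_*|^2+2r|f(\theta,p,\omega_*)| .
\]
The last term tends to zero, so $\omega\to\omega_*$. In particular, the limit of $\omega$ is determined by that of $p$.

Let $p_*\in\mathbb B(p_0,2a)$ now be the limit obtained from $(\theta_-,p_-,\omega_-)$. For $p\in\mathbb B(p_*,a)$, let $\Psi(p)$ be the limit obtained from $(\theta_+,p,\omega_+)$. The map $\Psi$ is a uniform limit of continuous maps, and $|\Psi(p)-p|<a$. By Brouwer's theorem, $p\mapsto p_*+p-\Psi(p)$ has a fixed point. For this point, the solutions on the two sides of $0$ have the same limit and can be joined.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $t>0$, $\gamma>0$ and $\delta\in(\delta_*,1)$. There are $T>t$ and a nonempty open set $\mathcal O$ in the space of constant matrix coefficients of \eqref{eq:sys}, with $n=2$, $n_u=n_v=1$ and $Q\in\R^{2\times2}$, such that every system in $\mathcal O$ has the following properties.
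\begin{itemize}
\item[(i)] $\|L\|<\delta\gamma$, and there is exactly one open-loop equilibrium for every $(\xi,b,\sigma)$.
\item[(ii)] Let $b$ be deterministic and continuous, and let $\sigma$ be deterministic and of class $C^1$; the case $b=\sigma=0$ is included. There is a family of closed-loop equilibria with continuous deterministic offsets, $\Lambda,\wt\Lambda>0$ and $\|L_U\|<\delta\gamma$, whose values $(\wt U(t),U_0(t))$ fill a nonempty open subset of $\R^3$.
\item[(iii)] There is $s_0\in(t,T)$ such that no closed-loop equilibrium exists when $b$ is deterministic and
\[
\sigma(s)=\varepsilon|s-s_0|^{1/2}\wt B_2,\qquad\varepsilon\ne0 .
\]
Moreover, for every $b\in\LF$, a closed-loop equilibrium exists only for a meagre set of $\sigma\in\LF$.
\end{itemize}
In particular, the constant in Theorem \ref{thm:margin} cannot be increased, either for existence or for uniqueness.
\end{thm}

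\begin{proof}
Take $\gamma=1$ and fix $\delta_1\in(\delta_*,\delta)$. We use the backward time $\tau=T-s$ and denote $d/d\tau$ by a prime. The horizon $T-t<1$ will be chosen in Step 5. The coefficients with and without tildes can be prescribed independently. We construct a reference system and let $\mathcal O$ be a small neighborhood of it. Throughout, write $\beta=\wt B_2$ and $c=\wt C_2$.

\medskip\noindent
\textbf{Step 1: The centered part.} For a large $\alpha>0$, set
\[
A_1=\diag(0,\alpha),\quad C_1=\sqrt{2\alpha(1-\phi^4)}\,e_2,\quad Q=\diag(1,\sqrt{2\alpha}\,e^{-\alpha}),
\]
and let $A_2,B_1,B_2,C_2$ vanish. Then $M=I$, $U=0$, $P_1=-\diag(\tau,x_1)$ and $P_2=\diag(\tau,y)$. Here, for $\nu\in\{1,\delta_1\}$,
\[
x_\nu'=2\alpha\big\{e^{-2\alpha}+x_\nu+(1-\phi^4)\nu^{-2}x_\nu^2\big\},\qquad
y'=2\alpha\big\{e^{-2\alpha}+y+2(1-\phi^4)x_1y\big\},
\]
with zero initial values. Put $H=\diag(\tau,x_{\delta_1})$.

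The functions $\check x_\nu=e^{2\alpha(1-\tau)}x_\nu$ and $\check y=e^{2\alpha(1-\tau)}y$ satisfy, with $\lambda=e^{2\alpha(\tau-1)}$,
\[
\check x_\nu'=2\alpha e^{-2\alpha\tau}+(1-\phi^4)\nu^{-2}\lambda'\check x_\nu^2,\qquad
\check y'=2\alpha e^{-2\alpha\tau}+2(1-\phi^4)\lambda'\check x_1\check y .
\]
The integral of $\lambda'$ over $[0,1/2]$ is at most $e^{-\alpha}$, so these functions tend to $1$ at $\tau=1/2$ as $\alpha\to\infty$. On $[1/2,1]$, the forcing term has integral at most $e^{-\alpha}$. Using $\lambda$ as time there, we obtain the limiting solutions
\[
\check x_\nu=\big(1-(1-\phi^4)\nu^{-2}\lambda\big)^{-1},\qquad\check y=\check x_1^2 .
\]
They are finite for $\lambda\le1$, since $\delta_1^2>1-\phi^4$. By continuous dependence, the solutions exist on $[0,1]$ for large $\alpha$. With $S=\diag(1,\phi^4)$, their values at $\tau=1$ satisfy
\begin{equation}\label{eq:lim}
-P_1\to S^{-1},\qquad P_2\to S^{-2},\qquad H\to\delta_1^2\big(S-(1-\delta_1^2)I\big)^{-1}.
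\end{equation}

\medskip\noindent
\textbf{Step 2: A simple zero of $\det\wt M$.} The vector $c_*=5^{-1/4}(2\phi,\phi^3)^\top$ satisfies
\[
c_*^\top(S-\phi^6I)^{-1}c_*=1,\quad c_*^\top S^{-1}c_*=\sqrt5\,\phi^2,\quad|c_*|^2=3\phi^3,\quad|S^{-1}c_*|^2=3\phi .
\]
Since $1-\delta_1^2<\phi^6$, we can take $c=\lambda_0c_*$ with $\lambda_0>1$ and $c^\top(S-(1-\delta_1^2)I)^{-1}c<1$. For $\beta=Sw$, the limit of $\det\wt M$ at $\tau=1$ is
\[
(1+|w|^2)(1-c^\top S^{-1}c)+\ip{w}{S^{-1}c}\ip{w}{c}.
\]
The least eigenvalue of its quadratic part in $w$ is
\[
1-\tfrac12\big(c^\top S^{-1}c+|c|\,|S^{-1}c|\big)=1-\tfrac12(3+\sqrt5)\phi^2\lambda_0^2=1-\lambda_0^2<0 .
\]
We can therefore fix $\beta$, and then $\alpha$ by \eqref{eq:lim}, so that
\begin{equation}\label{eq:strict}
\det\wt M<0,\qquad c^\top Hc<\delta_1^2\qquad\text{at }\tau=1 .
\end{equation}
Write $\det\wt M=(1+\beta^\top P_2\beta)(1-h(\tau))$. The smooth function $h$ is homogeneous of degree two in $c$, with $h(0)=0$ and $h(1)>1$. By Sard's theorem, a slight rescaling of $c$ preserves \eqref{eq:strict} and makes $1$ a regular value of $h$. Since $-P_1\le H$ and $H$ is increasing, $\wt\Lambda>0$ on $[0,1]$. Thus
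\[
\mu:=\det\wt M/\wt\Lambda
\]
has a first zero $\tau_0\in(0,1)$, is positive before $\tau_0$, and satisfies $m:=-\mu'(\tau_0)>0$.

Complete the reference system by setting
\[
\wt A_1=-\tfrac12I,\qquad\wt B_1=e_1,\qquad\wt C_1=0,\qquad\wt A_2=\beta e_1^\top .
\]
With $U=0$ and any $\wt U$, the state defining $L_U$ has mean zero and satisfies
\[
dX=(A_1X+C_1v^\circ)\,ds+c\,\E v\,dW .
\]
It\^o's formula for $\ip{HX}{X}$ gives $\|z\|^2\le\delta_1^2\|v^\circ\|^2+\int_t^Tc^\top Hc\,|\E v|^2ds$. Hence, for $T-t\le1$,
\begin{equation}\label{eq:norm}
\|L_U\|=\|L\|\le\delta_1\qquad\text{for }U=0\text{ and every }\wt U .
\end{equation}

\medskip\noindent
\textbf{Step 3: Reduction of the equations for the mean.} For constant coefficients near the reference ones, $(P_1,P_2)$ exists on $[0,1]$ and depends continuously on the coefficients in $C^1$. The matrix $M$ remains invertible, $\Lambda,\wt\Lambda$ remain positive, and the simple first zero of $\mu$ persists.

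Let $b,\sigma,k$ be deterministic. Then $\eta_i$ is deterministic and $\zeta_i=0$. Adjoin a constant coordinate to the mean, and put
\[
\wh A_1=\begin{pmatrix}\wt A_1&b\\0&0\end{pmatrix},\quad
\wh A_2=(\wt A_2\ \ \sigma),\quad
\wh B_1=\binom{\wt B_1}{0},\quad
\wh C_1=\binom{\wt C_1}{0},\quad
\wh Q=(Q\ \ 0),
\]
\[
\wh U=(\wt U\ \ U_0),\qquad\wh V=(\wt V\ \ V_0),\qquad
\wh\Pi_i=\begin{pmatrix}\Pi_i&\eta_i\\\eta_i^\top&\pi_i\end{pmatrix}.
\]
The second equations in \eqref{eq:lyap} and \eqref{eq:gain}, written for these augmented matrices, are equivalent to the original ones together with \eqref{eq:bsde}--\eqref{eq:off}. The scalars $\pi_i$ are obtained by integration and affect nothing else. The augmented gain equation is equivalent to
\begin{equation}\label{eq:red}
\wh V=-\wt\Lambda^{-1}\big\{\wh C_1^\top\wh\Pi_1+c^\top P_1(\wh A_2+\beta\wh U)\big\},\qquad
\mu\wh U+\ell(\tau,\wh\Pi)=0,
\end{equation}
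where $\wh\Pi=(\wh\Pi_1,\wh\Pi_2)$, $\varrho=\beta^\top P_2c/\wt\Lambda$, and
\[
\ell=\wh B_1^\top\wh\Pi_2-\varrho\,\wh C_1^\top\wh\Pi_1+(\beta^\top P_2-\varrho\,c^\top P_1)\wh A_2 .
\]
The definition of $\mu$ gives
\begin{equation}\label{eq:mu}
(\beta^\top P_2-\varrho\,c^\top P_1)\beta=\mu-1 .
\end{equation}
After $\wh V$ is eliminated, the augmented Lyapunov equations read $\wh\Pi'=g(\tau,\wh\Pi,\wh U)$. For $b\in C$ and $\sigma\in C^1$, consider
\begin{equation}\label{eq:bb}
\wh\Pi'=g,\qquad\mu\wh U'=f_0:=-\mu'\wh U-\partial_\tau\ell-(\partial_{\wh\Pi}\ell)g .
\end{equation}
Both right sides are polynomials in $(\wh\Pi,\wh U)$ with continuous coefficients. By construction, $\mu\wh U+\ell$ is constant along solutions of \eqref{eq:bb}.

\medskip\noindent
\textbf{Step 4: The reference solution reaches a node.} Take the reference system with $b=\sigma=0$, and put $\Xi=\wh U+e_1^\top$. By \eqref{eq:mu}, the constraint in \eqref{eq:red} is $\mu\Xi=e_1^\top-e_1^\top\wh\Pi_2$. Also,
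\[
\wh A_2+\beta\wh U+c\wh V=\beta_1\Xi,\qquad\beta_1=\beta-c\,(c^\top P_1\beta)/\wt\Lambda .
\]
With $\rho=1+\beta_1^\top P_2\beta_1\ge1$, we obtain
\begin{equation}\label{eq:pi2}
\wh\Pi_2'=\wh Q^\top\wh Q+\wh\Pi_2(\wh A_1+e_1\wh U)+(\wh A_1+e_1\wh U)^\top\wh\Pi_2+\wh U^\top\wh U+(\rho-1)\Xi^\top\Xi .
\end{equation}
Before $\tau_0$, the solution is diagonal and $\Xi=\omega e_1^\top$ for a scalar $\omega$. Its second and third diagonal entries solve linear equations. Its first entry $p$ satisfies
\[
\mu\omega=1-p,\qquad p'=2-3p-2\omega(1-p)+\rho\omega^2,\qquad p(0)=0 .
\]
We have $p'>0$ at $p=0$, and $p'=-1$ at $p=1$. Hence the solution exists on $[0,\tau_0)$, with $0\le p<1$ and $\omega>0$. Furthermore,
\[
\mu\omega'=1-(\mu'+3\mu)\omega-(\rho-2\mu)\omega^2 .
\]
As $\tau\uparrow\tau_0$, the coefficients on the right tend to those of $1+m\omega-\rho_0\omega^2$, where $\rho_0=\rho(\tau_0)$. Let $\omega_*$ be the positive root of this polynomial. For each small $\epsilon>0$, the right side is eventually bounded below by a positive constant on $[0,\omega_*-\epsilon]$, and above by a negative constant on $[\omega_*+\epsilon,\infty)$. Since $\int^{\tau_0}d\tau/\mu=\infty$, it follows that $\omega\to\omega_*$.

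The gains are therefore bounded, and $(\wh\Pi,\wh U)$ has a limit $(\wh\Pi_*,\wh U_*)$ at $\tau_0$. At this limit $e_1^\top\wh\Pi_2=e_1^\top$. The function $f_0$ equals $-\mu'\Xi$ minus the first row of the right side of \eqref{eq:pi2}. At the limit it vanishes, and the derivative of that first row with respect to $\wh U$, in the direction of a row vector $d$, is $\rho_0\omega_*(d+d_1e_1^\top)$.

Put $\theta=\tau-\tau_0$ and $f=(\theta/\mu)f_0$, where $\theta/\mu$ is extended continuously by $-1/m$ at $\theta=0$. The second equation in \eqref{eq:bb} becomes $\theta\wh U'=f$. At the limit point,
\begin{equation}\label{eq:jac}
f=0,\qquad\partial_{\wh U}f=\frac{\rho_0\omega_*}{m}\diag(2,1,1)-I>0,
\end{equation}
because $\rho_0\omega_*=m+1/\omega_*$.

\medskip\noindent
\textbf{Step 5: Proof of (i) and (ii).} We apply Lemma \ref{lem:node} with center $(\wh\Pi_*,\wh U_*)$. By \eqref{eq:jac}, choose $\kappa,r>0$ so that the symmetric part of $\partial_{\wh U}f$ exceeds $2\kappa I$ for $\wh U\in\mathbb B(\wh U_*,r)$ and $(\theta,\wh\Pi)$ near $(0,\wh\Pi_*)$. Choose $a$, and then $\theta_1$, so small that all hypotheses of the lemma hold. We also require that
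\begin{itemize}
\item $[\tau_0-\theta_1,\tau_0+\theta_1]\subset(0,1)$, and $\mu'<0$ on this interval;
\item at $\theta=-\theta_1$, the reference solution lies in the interior of $\mathbb B(\wh\Pi_*,a)\times\mathbb B(\wh U_*,r)$.
\end{itemize}
Set $T=t+\tau_0+\theta_1/2$.

Now perturb the constant coefficients slightly, and allow $(b,\sigma)$ that are small in $C([0,1])\times C^1([0,1])$. Measure $\theta$ from the perturbed zero $\tau_0$ of $\mu$. Since $\mu/\theta=\int_0^1\mu'(\tau_0+\lambda\theta)\,d\lambda$, the functions $f,g,\partial_{\wh U}f$ change uniformly little on the compact set in the lemma. Its hypotheses therefore persist. The equations are regular up to $\theta=-\theta_1$, so the solution starting from $\wh\Pi=0$ still reaches the same product of balls.

Apply the lemma with $\theta_-=-\theta_1$ and $\theta_+=T-t-\tau_0$. For every prescribed value of $\wh U$ at $\tau=T-t$ in $\mathbb B(\wh U_*,r)$, it gives a continuous extension of the solution. The function $\mu\wh U+\ell$ is continuous, zero before $\tau_0$ and constant afterwards. Hence \eqref{eq:red} holds everywhere, and by Lemma \ref{lem:char} each extension is a closed-loop equilibrium. General data $(b,\sigma)$ as in (ii) can be extended to $\tau\in[0,1]$ and scaled to be small. This loses nothing, because \eqref{eq:bsde}--\eqref{eq:off} is linear in $(k,b,\sigma)$.

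The gains just constructed are uniformly bounded, and $U\to0$ as the coefficients approach the reference ones. The input-output operator is Lipschitz, in operator norm, with respect to uniformly bounded closed-loop coefficients. Comparing with \eqref{eq:norm} for the same $\wt U$, we obtain $\|L_U\|<\delta$ and $\|L\|<\delta$ on a sufficiently small neighborhood $\mathcal O$. This proves (ii).

The rest of (i) is the standard argument for uniformly convex-concave games; compare \cite{SWW}. Write $z=z_0+Nu+Lv$, where $N^*N\ge I$. Each cost is strictly convex in the player's own input. The open-loop equilibria are therefore the solutions of
\[
\begin{pmatrix}N^*N&N^*L\\-L^*N&I-L^*L\end{pmatrix}\binom uv=\binom{-N^*z_0}{L^*z_0}.
\]
The operator on the left is coercive, so there is exactly one solution.

\medskip\noindent
\textbf{Step 6: Proof of (iii).} Let $s_0=T-\tau_0$. The Riccati solutions constructed above are degenerate at $s_0$. By Theorem \ref{thm:alt}(i), no nondegenerate one exists, and Theorem \ref{thm:alt}(ii) gives the assertion about meagreness.

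Suppose that an equilibrium exists for a deterministic $b$ and $\sigma=j\beta$, where $j(s)=\varepsilon|s-s_0|^{1/2}$. Since $M$ is invertible, its matrices $P_i$ are those of Step 3. Taking centered parts in \eqref{eq:bsde}--\eqref{eq:off} and eliminating $k^\circ$ gives a homogeneous linear mean-field BSDE for $(\eta_i^\circ,\zeta_i)$. Thus $\eta_i^\circ=0$, $\zeta_i=0$ and $k^\circ=0$. Each $\eta_i$ is then deterministic, with a square-integrable derivative. The last column of \eqref{eq:red}, together with \eqref{eq:mu}, gives almost everywhere
\[
\mu\,(U_0+j)=j-\psi,\qquad\psi=\wt B_1^\top\eta_2-\varrho\,\wt C_1^\top\eta_1 .
\]
Since $\dot\psi\in L^2$, the Cauchy--Schwarz inequality gives $\psi(s)-\psi(s_0)=o(|s-s_0|^{1/2})$. Whether or not $\psi(s_0)=0$, we have $|j-\psi|\ge\frac12|\varepsilon|\,|s-s_0|^{1/2}$ near $s_0$. As $\mu=O(|s-s_0|)$, the function $|U_0+j|^2$ is bounded below near $s_0$ by a positive multiple of $|s-s_0|^{-1}$. This contradicts $U_0\in\LF$.
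\end{proof}

\begin{rmk}
In Theorem \ref{thm:sharp}(ii), each player's problem is strictly convex, so each best response is unique. The multiplicity comes from the interaction of the two responses, and it affects the costs. Indeed, take $b=\sigma=0$ and $k=0$. For deterministic $\xi$, we have $J_i=\ip{\Pi_i(t)\xi}{\xi}$. Since $\wt M(t)$ is invertible, different values of $\wt U(t)$ correspond to different pairs $(\Pi_1(t),\Pi_2(t))$.
\end{rmk}

\section{Conclusion}

Under Assumption \ref{ass}, the mean-field $H_2/H_\infty$ game has a closed-loop equilibrium in affine strategies for all affine terms exactly when its Riccati equations have a nondegenerate solution. A Riccati solution with $\|L_U\|<\gamma$ need not have this property, whereas one with $\|L_U\|\le2\sqrt{\sqrt5-2}\,\gamma$ always does. Arbitrarily close to this margin there are open sets of systems with a continuum of equilibria, all of which disappear under a suitable small additive noise. Our examples use the mean-field terms, so we do not know whether the same constant is optimal for systems without them. Another open question is whether time discretization selects one equilibrium from the continuum.

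\end{document}
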